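\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Hannan and Quinn Theorem for\\ Affine Causal Time Series, with the Correct Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamila (2021) stated that the penalty $2cD_m\log\log n$ almost surely selects the true model in a finite family of affine causal time series, for every $c$ at least equal to an explicit constant $c_{min}$. With that constant the statement is false, already for independent Gaussian data. We correct it and give a short proof for both the likelihood and the quasi-likelihood, with fewer moments and without the structural assumption on the information matrices. The proof writes the contrast in polar coordinates around the true parameter and completes a square. It needs no prior asymptotic result on the estimators. It yields a sufficient constant that depends only on the third and fourth moments of the noise and, for interior parameters, the exact threshold.
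\end{abstract}

\noindent\textbf{Key words}: Time series, model selection, strong consistency, HQ criterion, law of the iterated logarithm.

\section{\textsc{Introduction}}

A penalized likelihood criterion identifies the true model when its penalty is large enough to absorb the gain brought by useless parameters and small enough not to hide a lack of fit. The BIC \cite{schwarz} charges $\log n$ per parameter. For autoregressions, Hannan and Quinn \cite{hq} showed that $2c\log\log n$ with $c>1$ is enough for almost sure identification. ARMA models were treated in \cite{hannan}, and possibly misspecified likelihoods in \cite{nishii,sin}. We consider the same question for the following class, which contains the ARMA, GARCH and APARCH processes, and for which consistency in probability was studied in \cite{bkk}.

\medskip
\noindent\textbf{Class} $\mathcal{AC}(M_\theta,f_\theta)$: the solutions of
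\begin{equation}\label{eq:ac}
X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots),\qquad t\in\Z,
\end{equation}
where the $\xi_t$ are i.i.d.\ with mean $0$ and variance $1$, $M_\theta>0$, and $\theta$ lies in a compact set $\Theta\subset\R^d$. We write $H_\theta=M_\theta^2$, $\mu_k=\E[\xi_0^k]$ and $\|\cdot\|_\Theta=\sup_{\theta\in\Theta}|\cdot|$.

\medskip
\noindent\textbf{Hypothesis A}$(\Psi_\theta,\Theta)$: \emph{$\|\Psi_\theta(0)\|_\Theta$ is finite and, for some summable coefficients $\alpha_k(\Psi_\theta,\Theta)\ge0$ and all sequences $x,y$,}
\[
\|\Psi_\theta(x)-\Psi_\theta(y)\|_\Theta\le\sum_{k\ge1}\alpha_k(\Psi_\theta,\Theta)\,|x_k-y_k|.
\]
Let $\Theta(r)$ be the set of $\theta$ with $\sum_k\alpha_k(f_\theta,\{\theta\})+\|\xi_0\|_r\sum_k\alpha_k(M_\theta,\{\theta\})<1$. In the ARCH-type case, where $f_\theta=0$ and $H_\theta(x)=\widetilde H_\theta(x_1^2,x_2^2,\ldots)$, let $\widetilde\Theta(r)$ be the set of $\theta$ with $\|\xi_0\|_r^2\sum_k\alpha_k(\widetilde H_\theta,\{\theta\})<1$. For $r\ge2$ and $\theta$ in either set, \eqref{eq:ac} has a stationary ergodic causal solution with $\E|X_0|^r<\infty$ \cite{dw,bw}. This is the process we observe.

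\medskip
The main theorem of Kamila \cite[Theorems 2.1 and 2.3]{kamila} asserts that, in this class, the penalty $2cD_m\log\log n$ is strongly consistent for all $c\ge c_{min}=\max(\alpha_1,\alpha_2)/4$. Here $D_m$ is the dimension of the model $m$, and $\alpha_1,\alpha_2$ are constants attached to the information matrices, both equal to $2$ for Gaussian noise. \emph{With this value of $c_{min}$ the assertion is false}: Section~\ref{sec:ex} gives a Gaussian example where $c_{min}=1/2$ and consistency holds if and only if $c>1$. The statement must therefore be corrected before it can be proved.

That some unspecified constant works was observed by Kengne \cite[Remark 3.1]{kengne21}, and shown in wider settings by Diop and Kengne \cite{dk} and Kengne \cite{kengne22}. The last paper also proves inconsistency for small constants when the two information matrices are proportional. These are the closest earlier results, and they rest on the same scheme as \cite{kamila}. One starts from the consistency of the estimators, sets the gradient to zero, expands both the likelihood and its gradient, and inverts a random Hessian whose convergence has to be established. The effect of the unobserved past is bounded for the likelihood and for its first two derivatives. Models that miss the true parameter require a separate limit theorem.

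Our contribution is a proof in which one identity, \eqref{eq:polar} below, replaces this scheme. Dividing the identity by $n$ rules out underfitting, and completing the square in it rules out overfitting. The Hessian of the likelihood is never computed or inverted, and the truncated likelihood is never differentiated. The limit theorems used are the ergodic theorem and the scalar law of the iterated logarithm. We obtain strong consistency as soon as
\begin{equation}\label{eq:cxi}
c>c_\xi:=\frac14\Big(\mu_4+1+\sqrt{(\mu_4-3)^2+8\mu_3^2}\Big),
\end{equation}
and no smaller constant is valid for the whole class.

Several ingredients are borrowed. Minimizing a quadratic approximation instead of solving the likelihood equations goes back to Chernoff \cite{chernoff}; see also \cite{andrews}. Separating radius and direction is the idea of the locally conic parametrization of \cite{dcg}, and bounding a likelihood ratio by a squared normalized score is in the spirit of \cite{gassiat}. Gassiat and van Handel \cite[Theorem 2.6 and Remark 2.8]{gvh} found the exact pathwise size of the likelihood ratio for well specified i.i.d.\ models. Our Theorem~\ref{th:exact} is a quasi-likelihood counterpart of their regular parametric case.

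\medskip
Section~\ref{sec:cons} states the assumptions and results, Section~\ref{sec:ex} gives the counterexamples, and the proofs are in Section~\ref{sec:proofs}.

\section{\textsc{Model Selection Consistency}}\label{sec:cons}

\subsection{Model Selection Procedure}

As in \cite{bkk,kamila}, the candidates are embedded in one parameter space. A model is a subset $m$ of $\{1,\ldots,d\}$ of cardinality $D_m$. We write $\R^m$ for the space of vectors vanishing outside $m$, and $\Theta(m)=\Theta\cap\R^m$, assumed nonempty. Let $\cM$ be the family of candidates. After discarding unused parameters, $\Theta=\bigcup_{m\in\cM}\Theta(m)$. The data follow \eqref{eq:ac} with parameter $\theta^*$, and the true model $m^*\in\cM$ is the smallest one containing it: for $m\in\cM$, $\theta^*\in\Theta(m)$ if and only if $m\supseteq m^*$.

Write $\Psi^t_\theta=\Psi_\theta(X_{t-1},X_{t-2},\ldots)$ and $\ell_n=\log\log n$. Up to a constant, minus twice the Gaussian conditional log-likelihood is
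\[
Q_n(\theta)=\sum_{t=1}^nq_t(\theta),\qquad q_t(\theta)=\frac{(X_t-f_\theta^t)^2}{H^t_\theta}+\log H^t_\theta .
\]
For $c>0$, the selected model $\widehat m$ is any minimizer over $\cM$ of
\begin{equation}\label{eq:crit}
C(m)=\min_{\Theta(m)}Q_n+2c\,D_m\,\ell_n .
\end{equation}

\subsection{Assumptions}

\noindent\textbf{Assumption A0}: \emph{For every $x$, $f_\theta(x)$ and $M_\theta(x)$ are $C^2$ in $\theta$ near $\Theta$. The segment $[\theta^*,\theta]$ lies in $\Theta$ for all $\theta\in\Theta$ close enough to $\theta^*$. Moreover, one of the following holds:}
\begin{itemize}
\item[(I)] \emph{$\theta^*\in\Theta(r)$ with $r\ge2$, and} \textbf{A}$(\partial^i_\theta f_\theta,\Theta)$, \textbf{A}$(\partial^i_\theta M_\theta,\Theta)$ \emph{hold for $i=0,1,2$;}
\item[(II)] \emph{the family is of ARCH type, $\theta^*\in\widetilde\Theta(r)$ with $r\ge4$, and} \textbf{A}$(\partial^i_\theta\widetilde H_\theta,\Theta)$ \emph{holds for $i=0,1,2$.}
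\end{itemize}

\noindent\textbf{Assumption A1}: \emph{If $\theta\in\Theta$ and $(f^0_\theta,M^0_\theta)=(f^0_{\theta^*},M^0_{\theta^*})$ a.s., then $\theta=\theta^*$.}

\medskip
\noindent For $u\in\R^d$, put $a_u=-u^\top\partial_\theta f^0_{\theta^*}/M^0_{\theta^*}$ and $b_u=-u^\top\partial_\theta M^0_{\theta^*}/M^0_{\theta^*}$.

\medskip
\noindent\textbf{Assumption A2}: \emph{If $m\in\cM$, $m\supseteq m^*$, $u\in\R^m$ and $a_u=b_u=0$ a.s., then $u=0$.}

\medskip
\noindent\textbf{Assumption A3}: \emph{$H_\theta(x)\ge\underline h>0$ for all $x$ and all $\theta\in\Theta$.}

\medskip
\noindent\textbf{Assumption A4}: $\mu_4<\infty$.

\medskip
\noindent Define two symmetric matrices by
\begin{equation}\label{eq:FG}
u^\top Fu=2\,\E\big[a_u^2+2b_u^2\big],\qquad
u^\top Gu=4\,\E\big[a_u^2+2\mu_3\,a_ub_u+(\mu_4-1)\,b_u^2\big].
\end{equation}
They are finite by Lemma~\ref{lem:env}, and they are the usual mean Hessian and score covariance of $q_0$ at $\theta^*$. Let $F_m,G_m$ be their blocks indexed by $m$. Then \textbf{A2} says that $F_m$ is positive definite for $m\supseteq m^*$.

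\begin{remark}\label{rem:ass}
Nothing here goes beyond what is used in \cite{kamila}. Smoothness is assumed there by reference to \cite{bw}, and \textbf{A0} spells it out. The proofs there take $r\ge4$ and $\theta^*$ interior to $\Theta(m)$, which implies our segment condition. That condition also holds when the $\Theta(m)$ are convex, so it allows the boundary points that arise in overfitted ARCH models. Assumption \textbf{A1} is identifiability in the form applied in \cite{kamila}, and \textbf{A4} replaces an eighth moment. Finally, \cite{kamila} assumes that for the models containing $m^*$
\begin{equation}\tag{\textbf{A5}}
\mathbf 1^\top\Sigma_m\mathbf 1=\alpha_1D_m^1+\alpha_2D_m^2,\qquad \Sigma_m=G_m^{1/2}F_m^{-1}G_m^{1/2},
\end{equation}
where $\mathbf 1=(1,\ldots,1)^\top$ and $D^1_m,D^2_m$ are integers with sum $D_m$. Of this we keep only the existence of $F_m^{-1}$, which is \textbf{A2}.
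\end{remark}

\subsection{Consistency Result}

Leaving aside the trivial case $\Theta=\{\theta^*\}$, let $K$ be the closure of
\[
\big\{(\rho,u):\ \rho>0,\ |u|=1,\ \theta^*+\rho u\in\Theta\big\}.
\]
This compact set is $\Theta$ with the point $\theta^*$ replaced by the directions from which it can be approached. The mean excess contrast vanishes at $\theta^*$, but after division by $\rho^2$ it is positive on all of $K$. This is why nearby and distant parameters can be handled together.

\begin{proposition}\label{prop:polar}
Under \textbf{A0}--\textbf{A4}, there are random functions $\Gamma_n$ and random vectors $Z_n$ such that
\begin{equation}\label{eq:polar}
Q_n(\theta^*+\rho u)-Q_n(\theta^*)=n\,\Gamma_n(\rho,u)\,\rho^2+\sqrt{2n\ell_n}\;(u^\top Z_n)\,\rho,\qquad(\rho,u)\in K,
\end{equation}
and, almost surely:
\begin{itemize}
\item[(i)] $\Gamma_n$ converges uniformly on $K$ to a continuous function $\Gamma>0$, and $\Gamma(0,u)=\frac12u^\top Fu$;
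\item[(ii)] $(Z_n)$ is bounded, and $\limsup_n(u^\top Z_n)^2=u^\top Gu$ for every $u\in\R^d$.
\end{itemize}
\end{proposition}

The constant that takes the place of $c_{min}$ is
\begin{equation}\label{eq:c0}
c_0:=\max_{m\in\cM,\ m\supsetneq m^*}\ \max_{u\in\R^m\setminus\{0\}}\ \frac{u^\top Gu}{2\,u^\top Fu},
\end{equation}
with $\max\emptyset=0$. It is easy to bound.

\begin{proposition}\label{prop:values}
Under \textbf{A0}--\textbf{A4}, $c_0\le c_\xi$, where $c_\xi$ is given by \eqref{eq:cxi}. Moreover:
\begin{itemize}
\item if $M_\theta$ does not depend on $\theta$ (ARMA with known variance), then $c_0\le1$;
\item if $f_\theta$ does not depend on $\theta$ (GARCH, APARCH), then $c_0\le(\mu_4-1)/2$;
\item if $\mu_3\,\E[a_ub_u]=0$ for all $u$ (for instance for symmetric noise), then $c_0\le\max\big(1,(\mu_4-1)/2\big)$;
\item if the eigenvalues of all the $\Sigma_m$ lie in $\{\alpha_1,\alpha_2\}$, then $c_0\le\max(\alpha_1,\alpha_2)/2=2c_{min}$.
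\end{itemize}
\end{proposition}

The main result is the corrected form of \cite[Theorem 2.1]{kamila}.

\begin{theo}\label{th:main}
Assume \textbf{A0}--\textbf{A4} and let $c>c_0$. Then, almost surely, $\widehat m=m^*$ for all large $n$.
\end{theo}

\begin{remark}
The last item of Proposition~\ref{prop:values} is the situation on which the explicit constants of \cite{kamila} are based. There the correction consists in replacing $c\ge c_{min}$ by $c>2c_{min}$. If one reads the theorem of \cite{kamila} as asserting only that suitable $\alpha_1,\alpha_2$ exist, it follows from Theorem~\ref{th:main} with any $\alpha_1=\alpha_2>4c_0$.
\end{remark}

\subsection{Extension to the QMLE}

Let $\widehat q_t$ and $\widehat Q_n$ be defined like $q_t$ and $Q_n$, with $\widehat\Psi^t_\theta=\Psi_\theta(X_{t-1},\ldots,X_1,0,0,\ldots)$ in place of $\Psi^t_\theta$. The processes considered in \cite[Theorem 2.3]{kamila} satisfy, for some $\gamma>2$,
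\begin{equation}\label{eq:decay}
\alpha_j(f_\theta,\Theta)+\alpha_j(M_\theta,\Theta)=O(j^{-\gamma})\ \text{ in case (I)},\qquad
\alpha_j(\widetilde H_\theta,\Theta)=O(j^{-\gamma})\ \text{ in case (II)}.
\end{equation}
The same rate is required there for the first derivatives, but we do not need it.

\begin{theo}\label{th:qmle}
Under \textbf{A0}--\textbf{A4} and \eqref{eq:decay}, Theorem~\ref{th:main} remains true when $Q_n$ is replaced by $\widehat Q_n$ in \eqref{eq:crit}.
\end{theo}

The results of \cite{kengne21,dk,kengne22}, with their unspecified constant, also allow $3/2<\gamma\le2$ under rate conditions on the derivatives. That range is outside the theorem of \cite{kamila} and is not treated here.

\subsection{The minimal constant}

The following complement is not used in the proofs of the two theorems above. For $m\supsetneq m^*$, let $V_m=\{u\in\R^m: u^\top Fv=0\text{ for all }v\in\R^{m^*}\}$, and put
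\[
\lambda_m=\max_{u\in V_m\setminus\{0\}}\frac{u^\top Gu}{u^\top Fu},\qquad
c_{\cM}=\max_{m\in\cM,\ m\supsetneq m^*}\frac{\lambda_m}{2(D_m-D_{m^*})}\ \le\ c_0 .
\]

\begin{theo}\label{th:exact}
Assume \textbf{A0}--\textbf{A4}, and that $\theta^*$ is interior to $\Theta(m)$ in $\R^m$ for every $m\in\cM$ containing $m^*$. If $c>c_{\cM}$, then a.s.\ $\widehat m=m^*$ for all large $n$. If $c<c_{\cM}$, then a.s.\ $\widehat m\ne m^*$ infinitely often. Under \eqref{eq:decay} the same holds with $\widehat Q_n$.
\end{theo}

\section{\textsc{Examples}}\label{sec:ex}

\subsection{The constant of \cite{kamila} is too small}

Take standard Gaussian noise, $M_\theta=\theta_1\in[\frac12,2]$, $f_\theta=\theta_2\in[-1,1]$ and $\theta^*=(1,0)$. The candidates are $m^*=\{1\}$ and $m=\{1,2\}$. The data are i.i.d., $\widehat Q_n=Q_n$ and $G=2F$. All the assumptions of \cite{kamila} hold with $\alpha_1=\alpha_2=2$, so $c_{min}=1/2$, whereas $c_0=1$.

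Let $T_n=\sum_{t=1}^nX_t$ and $R_n=\sum_{t=1}^nX_t^2$. Almost surely the unconstrained estimators lie in $\Theta$ for large $n$, and then
\[
\min_{\Theta(m^*)}Q_n-\min_{\Theta(m)}Q_n=-n\log\Big(1-\frac{T_n^2}{nR_n}\Big)\ge\frac{T_n^2}{R_n}.
\]
The integral test \cite{feller} says that, for positive increasing $\varphi_n$ with $\sum_n n^{-1}\varphi_ne^{-\varphi_n^2/2}=\infty$, a.s.\ $T_n>\sqrt n\,\varphi_n$ infinitely often. It applies to $\varphi_n^2=2\ell_n+1$. Also $R_n/n=1+O(\sqrt{\ell_n/n})$ a.s., by the law of the iterated logarithm. Hence $T_n^2/R_n>2\ell_n$ infinitely often, and for every $c\le1$ the wrong model is a.s.\ selected infinitely often.

The consistent values of $c$ are thus exactly those in $(1,\infty)$. Both the factor $2$ and the strict inequality in $c>2c_{min}$ are necessary. In \cite{kamila} the factor is lost in equation (4.1), where division by $4\ell_n$ should leave $c(D_m-D_{m^*})/2$.

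\subsection{Assumption A5 does not control the threshold}

Take a bounded symmetric noise with $\mu_4\ge3$, $\Theta=[-\frac14,\frac14]^2$, $\theta^*=0$, $\cM=\{\emptyset,\{1,2\}\}$ and
\[
f_\theta(x)=\theta_1+\theta_2+(\theta_1-\theta_2)x_1,\qquad M_\theta=1+\theta_1-\theta_2 .
\]
With $u_\pm=u_1\pm u_2$, \eqref{eq:FG} gives $u^\top Fu=2u_+^2+6u_-^2$ and $u^\top Gu=4u_+^2+4\mu_4u_-^2$. So $\Sigma_{\{1,2\}}$ has eigenvalue $2$ on $(1,1)$ and $2\mu_4/3$ on $(1,-1)$. Then \textbf{A5} holds with $\alpha_1=\alpha_2=2$, while $c_{\cM}=\mu_4/6$ can be arbitrarily large.

Under \textbf{A5} alone, therefore, no fixed multiple of $c_{min}$ is sufficient. The vector $\mathbf 1$ enters \cite[Proposition 1]{kamila} through upper limits taken coordinate by coordinate, but these limits are not approached along a common subsequence.

\subsection{The constant $c_\xi$ is optimal}

Fix any noise satisfying \textbf{A4}. Choose a unit vector $(a,b)$ maximizing
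\[
\frac{a^2+2\mu_3ab+(\mu_4-1)b^2}{a^2+2b^2};
\]
the maximum is $c_\xi$ by Section~\ref{sec:values}. For $f_\theta=a\theta$, $M_\theta=1+b\theta$, $\Theta=[-\frac12,\frac12]$, $\theta^*=0$ and $\cM=\{\emptyset,\{1\}\}$, we get $c_{\cM}=c_\xi$. By Theorem~\ref{th:exact}, every $c<c_\xi$ fails.

\section{\textsc{Proofs}}\label{sec:proofs}

We write $\lesssim$ for an inequality up to a deterministic constant. Two classical results are used.
\begin{itemize}
\item \emph{Uniform ergodic theorem} (\cite{rao}; \cite[Theorem 2.7]{sm}). If $(g_t)$ is a stationary ergodic sequence of random continuous functions on a compact subset $K$ of a Euclidean space and $\E\sup_K|g_0|<\infty$, then a.s.\ $n^{-1}\sum_{t=1}^ng_t\to\E g_0$ uniformly on $K$.
\item \emph{Law of the iterated logarithm} \cite{stout}. If $(Y_t)$ is a real stationary ergodic martingale difference sequence with $\E Y_0^2<\infty$, then a.s.\ $\limsup_n(\sum_{t=1}^nY_t)^2/(2n\ell_n)=\E Y_0^2$.
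\end{itemize}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}

Fix an outcome for which Proposition~\ref{prop:polar} holds, a model $m\neq m^*$ and a real number $B$. We show that
\begin{equation}\label{eq:bad}
\min_{\Theta(m)}Q_n-Q_n(\theta^*)\le-2c\,(D_m-D_{m^*})\,\ell_n+B
\end{equation}
holds for only finitely many $n$. This suffices, since $\cM$ is finite and $C(m)\le C(m^*)$ implies \eqref{eq:bad} with $B=0$.

Suppose that \eqref{eq:bad} holds along a subsequence. For large $n$ the minimum is not attained at $\theta^*$, because the left side would then be $0$ and $D_m>D_{m^*}$. So it is attained at $\theta^*+\rho_nu_n$ with $(\rho_n,u_n)\in K$ and $\rho_n>0$. By compactness we may assume $(\rho_n,u_n)\to(\rho,u)\in K$, and then $\Gamma_n(\rho_n,u_n)\to\Gamma(\rho,u)>0$.

\medskip
\noindent\emph{Underfitting.} Insert \eqref{eq:polar} in \eqref{eq:bad} and divide by $n$. In the limit $\Gamma(\rho,u)\rho^2\le0$, so $\rho=0$. As $\Theta(m)$ is closed, it contains $\theta^*$. Hence $m\supsetneq m^*$ and $u\in\R^m$.

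\medskip
\noindent\emph{Overfitting.} By completing the square in \eqref{eq:polar}, the left side of \eqref{eq:bad} is at least $-\ell_n(u_n^\top Z_n)^2/(2\Gamma_n(\rho_n,u_n))$. Divide by $\ell_n$. Since $D_m-D_{m^*}\ge1$ and $(u_n-u)^\top Z_n\to0$,
\[
2c\le\limsup_n\frac{(u_n^\top Z_n)^2}{2\,\Gamma_n(\rho_n,u_n)}\le\frac{u^\top Gu}{u^\top Fu}\le2c_0 ,
\]
which contradicts $c>c_0$.\qed

\subsection{Proof of Theorem \ref{th:qmle}}

By Lemma~\ref{lem:trunc}, $B=2\sum_{t\ge1}\|\widehat q_t-q_t\|_\Theta$ is a.s.\ finite. If the criterion built on $\widehat Q_n$ selects $m\ne m^*$, then \eqref{eq:bad} holds with this $B$. We have just seen that this happens only finitely often.\qed

\subsection{Proof of Proposition \ref{prop:polar}}

Let $s_t=\partial_\theta q_t(\theta^*)$ and, for $\rho>0$,
\[
g_t(\rho,u)=\frac{q_t(\theta^*+\rho u)-q_t(\theta^*)-\rho\,u^\top s_t}{\rho^2}.
\]
Since $q_t$ is $C^2$ near $\theta^*$, Taylor's formula extends $g_t$ continuously to $K$. The sequence $(s_t,g_t)$ is stationary and ergodic, and \eqref{eq:polar} holds by definition with
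\[
\Gamma_n=\frac1n\sum_{t=1}^ng_t,\qquad Z_n=\frac1{\sqrt{2n\ell_n}}\sum_{t=1}^ns_t .
\]
We now work at $t=0$ and drop the time index. For $\theta=\theta^*+\rho u$, put
\[
\psi_\theta=(f_\theta,M_\theta),\qquad w=(a,b)=\frac{\psi_{\theta^*}-\psi_\theta}{M_\theta},\qquad w_u=(a_u,b_u),\qquad\eta=(\xi,\xi^2-1).
\]
The vector $\eta$ is centered and independent of the past, while $w$, $w_u$ and the variable $W$ of Lemma~\ref{lem:env} are functions of the past. From $(X-f_\theta)/M_\theta=\xi+a+b\xi$ and $M_{\theta^*}/M_\theta=1+b$ we get
\begin{equation}\label{eq:id}
q(\theta)-q(\theta^*)=2\,w^\top\eta+(a+b\xi)^2+2\big(b-\log(1+b)\big).
\end{equation}

\noindent\emph{Proof of} (ii). As $\rho\to0$ we have $w/\rho\to w_u$, so \eqref{eq:id} gives $u^\top s=2w_u^\top\eta$. By Lemma~\ref{lem:env} and \textbf{A3}, $|w_u|\lesssim W|u|$. By \textbf{A4} and \eqref{eq:FG}, $(u^\top s_t)$ is therefore a martingale difference sequence with finite variance $u^\top Gu$. The law of the iterated logarithm gives $\limsup_n(u^\top Z_n)^2=u^\top Gu$ a.s., simultaneously for all $u\in\mathbb Q^d$. In particular $(Z_n)$ is bounded. Both sides are then continuous in $u$, so the equality extends to $\R^d$.

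\medskip
\noindent\emph{Proof of} (i). Subtracting $\rho\,u^\top s$ from \eqref{eq:id} gives
\begin{equation}\label{eq:g}
\rho^2g(\rho,u)=2\,(w-\rho w_u)^\top\eta+(a+b\xi)^2+2\big(b-\log(1+b)\big).
\end{equation}
By Lemma~\ref{lem:env} and \textbf{A3}, $|w|\lesssim W\rho$ and
\begin{gather*}
|w-\rho w_u|=\Big|\rho\,b\,w_u-\frac{\psi_\theta-\psi_{\theta^*}-\rho\,\partial_\theta\psi_{\theta^*}u}{M_\theta}\Big|\lesssim W^2\rho^2,\\
0\le b-\log(1+b)\le\frac{b^2}{1+b}=\frac{(M_{\theta^*}-M_\theta)^2}{M_\theta M_{\theta^*}}\lesssim W^2\rho^2 .
\end{gather*}
Thus $\sup_K|g|\lesssim W^2(1+\xi^2)$, which is integrable. By the uniform ergodic theorem, $\Gamma_n$ converges uniformly to the continuous function $\Gamma=\E g$. For $\rho>0$, \eqref{eq:g} and \textbf{A1} give
\[
\Gamma(\rho,u)=\rho^{-2}\,\E\big[a^2+b^2+2\big(b-\log(1+b)\big)\big]>0 .
\]
Letting $\rho\to0$, dominated convergence gives $\Gamma(0,u)=\E[a_u^2+2b_u^2]=\frac12u^\top Fu$. Finally, since $\cM$ is finite, a point $(0,u)\in K$ is a limit of points coming from a single $\Theta(m)$. Then $m\supseteq m^*$ and $u\in\R^m$, so $\Gamma(0,u)>0$ by \textbf{A2}.\qed

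\subsection{Proof of Proposition \ref{prop:values}}\label{sec:values}

With $y=(a_u,\sqrt2\,b_u)$, \eqref{eq:FG} reads
\[
\frac{u^\top Gu}{2\,u^\top Fu}=\frac{\E[y^\top Ay]}{\E|y|^2},\qquad
A=\begin{pmatrix}1&\mu_3/\sqrt2\\ \mu_3/\sqrt2&(\mu_4-1)/2\end{pmatrix},
\]
and the largest eigenvalue of $A$ is $c_\xi$. The first three items are the cases where $b_u=0$, where $a_u=0$, and where the cross term has mean zero. For the last one, the maximum of $u^\top Gu/u^\top Fu$ over $\R^m\setminus\{0\}$ is the largest eigenvalue of $F_m^{-1}G_m$, which has the same spectrum as $\Sigma_m$.\qed

\subsection{Proof of Theorem \ref{th:exact}}

The underfitting step of Section~\ref{sec:main} eliminates the models $m\not\supseteq m^*$ for every $c>0$. Let $m\supseteq m^*$ and $\varepsilon_n=\sqrt{2\ell_n/n}$. Since $\min_K\Gamma>0$ and $(Z_n)$ is bounded, \eqref{eq:polar} shows that the minimizers of $Q_n$ on $\Theta(m)$ are within $O(\varepsilon_n)$ of $\theta^*$. It also shows that, uniformly for $v$ in bounded subsets of $\R^m$,
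\[
\frac{Q_n(\theta^*+\varepsilon_nv)-Q_n(\theta^*)}{\ell_n}=\phi_n(v)+o(1),\qquad\phi_n(v):=v^\top Fv+2v^\top Z_n ;
\]
these points lie in $\Theta(m)$ for large $n$ because $\theta^*$ is interior. The minimizer of $\phi_n$ on $\R^m$ stays bounded, so
\[
\min_{\Theta(m)}Q_n-Q_n(\theta^*)=\ell_n\Big(\min_{\R^m}\phi_n+o(1)\Big).
\]
For $m\supsetneq m^*$, $\phi_n$ is additive along the $F$-orthogonal decomposition $\R^m=\R^{m^*}\oplus V_m$. Hence
\[
\frac1{\ell_n}\Big(\min_{\Theta(m^*)}Q_n-\min_{\Theta(m)}Q_n\Big)=-\min_{V_m}\phi_n+o(1)=\max_{u\in V_m,\,|u|=1}\frac{(u^\top Z_n)^2}{u^\top Fu}+o(1).
\]
By Proposition~\ref{prop:polar}(ii) the upper limit of the right side is $\lambda_m$: fix $u$ for the lower bound, and extract a convergent subsequence of maximizers for the upper bound. Therefore
\[
\limsup_n\frac{C(m^*)-C(m)}{\ell_n}=\lambda_m-2c\,(D_m-D_{m^*})\quad\text{a.s.},
\]
which gives both assertions. By Lemma~\ref{lem:trunc}, passing to $\widehat Q_n$ changes each $C(m)$ by $O(1)$ only.\qed

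\subsection{Technical Lemmas}

\begin{lemma}\label{lem:env}
Assume \textbf{A0} and \textbf{A3}, and let $\psi_\theta=(f^0_\theta,M^0_\theta)$. There is a function $W\ge1$ of $(X_t)_{t<0}$ with $\E W^2<\infty$ such that, whenever $\theta=\theta^*+h\in\Theta$,
\[
|\partial_\theta\psi_{\theta^*}|\le W,\qquad|\psi_\theta-\psi_{\theta^*}|\le W|h|,\qquad|\psi_\theta-\psi_{\theta^*}-\partial_\theta\psi_{\theta^*}h|\le W^2|h|^2 .
\]
\end{lemma}

\begin{proof}
Take for $W$ a large constant multiple of $1+\|\psi_\theta\|_\Theta+\|\partial_\theta\psi_\theta\|_\Theta+\|\partial^2_\theta\psi_\theta\|_\Theta^{1/2}$. The bounds follow from Taylor's formula on $[\theta^*,\theta]$ when $|h|$ is small, and from the triangle inequality otherwise.

Hypothesis \textbf{A} gives $\|\Psi_\theta(x)\|_\Theta\le\|\Psi_\theta(0)\|_\Theta+\sum_k\alpha_k(\Psi_\theta,\Theta)|x_k|$. In case (I), $X_0\in L^2$, so $\|\partial^i_\theta\psi_\theta\|_\Theta\in L^2$ for $i\le2$. In case (II), $X_0^2\in L^2$, so $\|\partial^i_\theta H^0_\theta\|_\Theta\in L^2$ for $i\le 2$. Since $M_\theta=\sqrt{H_\theta}$, \textbf{A3} then gives $|\partial_\theta M_\theta|\lesssim|\partial_\theta H_\theta|$ and $|\partial^2_\theta M_\theta|\lesssim|\partial_\theta^2H_\theta|+|\partial_\theta H_\theta|^2$. In both cases $W\in L^2$.
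\end{proof}

\begin{lemma}\label{lem:trunc}
Under \textbf{A0}, \textbf{A3} and \eqref{eq:decay}, $\sum_{t\ge1}\|\widehat q_t-q_t\|_\Theta<\infty$ a.s.
\end{lemma}

\begin{proof}
Put
\[
\delta_t=\sum_{i\ge0}(t+i)^{-\gamma}(1+X_{-i}^2),\qquad U_t=1+|X_t|+\sum_{j\ge1}j^{-\gamma}|X_{t-j}| .
\]
The sequence $(\delta_t)$ decreases, and $\E\sum_t\delta_t\lesssim\sum_jj^{1-\gamma}<\infty$. By \eqref{eq:decay}, and \textbf{A3} in case (II),
\[
\|\widehat f^t_\theta-f^t_\theta\|_\Theta+\|\widehat M^t_\theta-M^t_\theta\|_\Theta\lesssim\delta_t,\qquad
\|X_t-f^t_\theta\|_\Theta+\|X_t-\widehat f^t_\theta\|_\Theta\lesssim U_t .
\]
The mean value theorem for $(y,\sigma)\mapsto y^2/\sigma^2+2\log\sigma$ on $\sigma\ge\sqrt{\underline h}$ gives $\|\widehat q_t-q_t\|_\Theta\lesssim U_t^2\delta_t$. Since $\E U_0^2<\infty$, the ergodic theorem shows that $S=\sup_nn^{-1}\sum_{t=1}^nU_t^2$ is a.s.\ finite. Summing by parts,
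\[
\sum_{t\ge1}U_t^2\delta_t=\sum_{n\ge1}(\delta_n-\delta_{n+1})\sum_{t=1}^nU_t^2\le S\sum_{n\ge1}n(\delta_n-\delta_{n+1})=S\sum_{t\ge1}\delta_t<\infty\quad\text{a.s.}\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{andrews} D.~W.~K. Andrews. Estimation when a parameter is on a boundary. \emph{Econometrica}, 67:1341--1383, 1999.

\bibitem{bkk} J.-M. Bardet, K.~Kamila, and W.~Kengne. Consistent model selection criteria and goodness-of-fit test for common time series models. \emph{Electron. J. Stat.}, 14:2009--2052, 2020.

\bibitem{bw} J.-M. Bardet and O.~Wintenberger. Asymptotic normality of the quasi-maximum likelihood estimator for multidimensional causal processes. \emph{Ann. Statist.}, 37:2730--2759, 2009.

\bibitem{chernoff} H.~Chernoff. On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, 25:573--578, 1954.

\bibitem{dcg} D.~Dacunha-Castelle and E.~Gassiat. Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.}, 27:1178--1209, 1999.

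\bibitem{dk} M.~L. Diop and W.~Kengne. Inference and model selection in general causal time series with exogenous covariates. arXiv:2102.02870, 2021.

\bibitem{dw} P.~Doukhan and O.~Wintenberger. Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.}, 118:1997--2013, 2008.

\bibitem{feller} W.~Feller. The law of the iterated logarithm for identically distributed random variables. \emph{Ann. of Math.}, 47:631--638, 1946.

\bibitem{gassiat} E.~Gassiat. Likelihood ratio inequalities with applications to various mixtures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:897--906, 2002.

\bibitem{gvh} E.~Gassiat and R.~van Handel. Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory}, 59:1115--1128, 2013. Numbering as in arXiv:1002.1280.

\bibitem{hannan} E.~J. Hannan. The estimation of the order of an ARMA process. \emph{Ann. Statist.}, 8:1071--1081, 1980.

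\bibitem{hq} E.~J. Hannan and B.~G. Quinn. The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B}, 41:190--195, 1979.

\bibitem{kamila} K.~Kamila. General Hannan and Quinn criterion for common time series. arXiv:2101.04210, 2021.

\bibitem{kengne21} W.~Kengne. Strong consistent model selection for general causal time series. arXiv:2008.08778, 2020.

\bibitem{kengne22} W.~Kengne. Some asymptotic results for time series model selection. arXiv:2201.13273, 2022.

\bibitem{nishii} R.~Nishii. Maximum likelihood principle and model selection when the true model is unspecified. \emph{J. Multivariate Anal.}, 27:392--403, 1988.

\bibitem{rao} R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680, 1962.

\bibitem{schwarz} G.~Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.}, 6:461--464, 1978.

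\bibitem{sin} C.-Y. Sin and H.~White. Information criteria for selecting possibly misspecified parametric models. \emph{J. Econometrics}, 71:207--225, 1996.

\bibitem{stout} W.~F. Stout. The Hartman--Wintner law of the iterated logarithm for martingales. \emph{Ann. Math. Statist.}, 41:2158--2160, 1970.

\bibitem{sm} D.~Straumann and T.~Mikosch. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.}, 34:2449--2495, 2006.

\end{thebibliography}}

\end{document}
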